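# Turning Error Entropy Minimization into Maximization: The Sharp Bandwidth for Symmetric Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

The optimal split of a univariate two-class problem can be a minimum or a maximum of the error entropy. It has been proposed to remove this ambiguity by oversmoothing the classes with a gaussian kernel and then maximizing. In this letter, we determine exactly how much smoothing is needed when the classes have equal priors and are translates, at distance $d$, of a symmetric log-concave density. The Bayes threshold is the unique global maximizer of the smoothed entropy for every such density if and only if the bandwidth is at least $d/\tau$, where $\tau=1.405231\ldots$ is the gaussian turning value. The existing bandwidth rule, which subtracts the class variance, is valid throughout this family if and only if its constant is at least $6.0166\ldots$; the value 3 used in experiments fails for some Laplace classes. We also show that no bandwidth depending only on $d$ suffices for all symmetric unimodal densities, and that an unsmoothed log-concave density can have infinitely many turning values.

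## 1 Introduction

Error entropy minimization (EEM) trains a system by concentrating the distribution of its error (Erdogmus & Principe, 2002). In classification, a concentrated error and a small probability of error are different goals. Silva, Felgueiras, Alexandre, and Marques de Sá (2006) studied the difference for a threshold on one variable. For two equiprobable gaussian classes with standard deviation $\sigma$ and distance $d$, they found that the optimal threshold is a local minimum of the error entropy when $d/\sigma>\tau=1.405231\ldots$ and a local maximum when $d/\sigma<\tau$.

Minimization performed poorly near this turning value, and those authors proposed a remedy. One estimates the class densities with a gaussian kernel of deliberately large bandwidth $h$ and then *maximizes* the entropy. Their formula A.5 chooses

$$h^2=(cd/\tau)^2-s^2, \tag{1.1}$$

where $s^2$ is the class variance and $c>1$. Their experiments used $c=3$.

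The argument behind equation 1.1 is local and assumes gaussian classes. Later work treated perceptrons with continuous errors (Silva, Marques de Sá, & Alexandre, 2010), and the subject is surveyed by Marques de Sá, Silva, Santos, and Alexandre (2013). In regression, large bandwidths yield consistency for a Rényi error entropy (Hu, Fan, Wu, & Zhou, 2013). We know of no earlier bandwidth that guarantees the correct split over a nonparametric family.

Here we find the smallest such bandwidth for equiprobable translates of a symmetric log-concave density, a family that includes the gaussian, uniform, triangular, logistic, and Laplace shapes. The guarantee concerns the global maximum. Our proof compares the two error probabilities with those of the critical gaussian problem. It uses the density crossing method of Karlin and Novikoff (1963), in the way that Eskenazis, Nayar, and Tkocz (2018) apply it to log-concave laws.

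Section 2 sets up the problem, and section 3 treats gaussian classes. Section 4 proves the main theorem and gives two examples that delimit it. Section 5 deals with equation 1.1 and with finite samples, and section 6 concludes.

## 2 The Smoothed Split Problem

Let $X$ have a symmetric unimodal density $f$, and put $a=d/2>0$. The classes $\mathcal C_{-1}$ and $\mathcal C_1$ have priors $1/2$ and are distributed as $X-a$ and $X+a$. A split at $x$ assigns label 1 to the right of $x$. The split $x=0$ is a Bayes rule, and in particular a Stoller (best threshold) split.

Kernel smoothing replaces $X$ by $Y=X+hZ$, where $Z$ is an independent standard gaussian with density $\varphi$ and distribution function $\Phi$. Let $g$ be the density of $Y$ and $S(y)=P(Y>y)$. The smoothed class-conditional errors are

$$\alpha(x)=S(a+x),\qquad \beta(x)=S(a-x).$$

Write $\mathcal H(\alpha,\beta)$ for the Shannon entropy, in nats, of $(\alpha/2,\ \beta/2,\ 1-(\alpha+\beta)/2)$. This function is concave, and it increases with $\alpha$ when $2\alpha+\beta\le2$. We study the even function

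$$H_h(x)=\mathcal H(\alpha(x),\beta(x)),$$

which is the large-sample limit of the kernel estimate of Silva et al. (2006).

We use throughout the coordinates

$$u=S(a),\qquad L=\frac{\alpha+\beta}2,\qquad r=L-u,\qquad \Delta=\frac{\beta-\alpha}2 .$$

Thus $r$ is the smoothed excess error, and $\Delta$ measures the imbalance between the two errors. Note that $L=\frac12-\frac12P(|Y-x|<a)\le\frac12$. Define

$$D(v)=\mathcal H(v,v),\qquad \ell(v)=D'(v)=\log\frac{2(1-v)}v,\qquad w(v)=v\ell(v),$$

and $k(\rho)=\int_0^\rho\operatorname{artanh}y\,dy$. Direct computation gives

$$\mathcal H(\alpha,\beta)=D(L)-L\,k(\Delta/L), \tag{2.1}$$

$$u\,H_h''(0)=-g'(a)\,w(u)-g(a)^2, \tag{2.2}$$

the latter when $g$ is positive and smooth near $a$.

The first lemma says that enough imbalance outweighs the excess error. Its constant $u_0\approx0.241148$ is defined in section 3.

**Lemma 1.** *Let $u_0\le u<1/2$ and $0\le\alpha<\beta\le1$ be numbers with $L\le1/2$ and $r\le0.15$. If $r\le0$, or if*

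$$\Delta^2\ge2w(u)r+0.3r^2, \tag{2.3}$$

*then $\mathcal H(\alpha,\beta)<D(u)$.*

**Proof.** See section B.1.

We will use two standard facts: convolutions of log-concave densities are log-concave, and a log-concave density has a log-concave survival function (see Saumard & Wellner, 2014). The second settles the case of heavy overlap.

**Lemma 2.** *If $g$ is log-concave and $u\ge2/(e+2)\approx0.4239$, then $H_h(x)<H_h(0)$ for all $x\ne0$.*

**Proof.** For $x>0$, write $\beta=ue^y$ with $y>0$. Log-concavity gives $\alpha\beta\le u^2$, so $H_h(x)\le\mathcal H(ue^{-y},ue^y)$. Moreover,

$$\frac{d}{dy}\mathcal H(ue^{-y},ue^y)=u\left[\sinh y\,\log\frac{2(1-u\cosh y)}u-y\cosh y\right]<0,$$

because the logarithm is at most $\ell(u)\le1$. ∎

## 3 Maximum Entropy Splits for Gaussian Distributions

Suppose that $Y=Z$. By equation 2.2, the second derivative of the entropy at 0 has the sign of

$$\frac{a\Phi(-a)}{\varphi(a)}\,\ell(\Phi(-a))-1 .$$

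The first factor equals $\int_0^\infty e^{-y-y^2/(2a^2)}dy$. Both factors are therefore positive and increasing, and there is a single root $a_0$. The turning value is $\tau=2a_0$. Put $u_0=\Phi(-a_0)$ and $w_0=w(u_0)=\varphi(a_0)/a_0$. Numerically,

$$a_0\approx0.702616,\quad u_0\approx0.241148,\quad w_0\approx0.443602,\quad w'(u_0)\approx0.52177 .$$

Since $w''(v)=-1/(v(1-v)^2)\le-27/4$, we have

$$w(u)\le w_0+0.522(u-u_0)\quad\text{and}\quad w(u)\le0.464\qquad(u\ge u_0). \tag{3.1}$$

Let $r_G(x)$ and $\Delta_G(x)$ denote $r$ and $\Delta$ for $Y=Z$ and $a=a_0$. In particular,

$$r_G(2a_0)\approx0.14704,\qquad \Delta_G(2a_0)\approx0.37067. \tag{3.2}$$

**Lemma 3.** *For all $x\ge0$, $\Delta_G^2\ge2w_0r_G+0.3r_G^2$.*

**Proof.** With $a=a_0$, we have $\Delta_G'=\varphi(a)e^{-x^2/2}\cosh ax$ and $r_G'=\varphi(a)e^{-x^2/2}\sinh ax$. Set $y=\tanh ax$ and

$$Q_0=\Delta_G^2-2w_0r_G-0.3r_G^2,\quad Q_1=\Delta_G-(w_0+0.3r_G)y,\quad Q_2=Q_1'\cosh^2ax .$$

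All three vanish at 0, the last because $aw_0=\varphi(a)$. Differentiation shows that $Q_0'=2\Delta_G'Q_1$ and that $Q_2'$ has the sign of

$$\frac{2.1\,ay}{1-0.3y^2}-x .$$

This expression vanishes at 0. It is concave in $x$, since $(1-y^2)(1+0.3y^2)/(1-0.3y^2)^2$ decreases with $y$. Hence it changes sign at most once, from positive to negative.

This property passes by integration to $Q_2$ and then to $Q_1$. Thus $Q_0$ first increases and then decreases. It is nonnegative because

$$Q_0(\infty)=\tfrac14-2w_0(\tfrac12-u_0)-0.3(\tfrac12-u_0)^2>0.0002 .\qquad∎$$

## 4 Maximum Entropy Splits for Log-Concave Distributions

### 4.1 The Sharp Bandwidth

**Theorem 1.** *Consider equiprobable classes distributed as $X\pm d/2$.*

*(a) If $h\ge d/\tau$ and $X$ has a symmetric log-concave density, then $H_h(x)<H_h(0)$ for all $x\neq0$, and $H_h''(0)<0$.*

*(b) If $h<d/\tau$, there is a centered gaussian $X$ for which 0 is a strict local minimum of $H_h$.*

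The next lemma expresses the mechanism. Spreading the classes reduces both the excess error and the imbalance, but log-concavity makes the excess error fall faster than the squared imbalance.

**Lemma 4.** *Let $h=1$ and $a=a_0$, and let $X$ have a symmetric log-concave density. Then $u_0<u<1/2$, and there is a number*

$$0<\nu\le\frac{1/2-u}{1/2-u_0}$$

*such that, for all $0<x\le2a$,*

$$0<r\le\nu\,r_G,\qquad \Delta^2\ge\frac{\nu(4-\nu)}3\,\Delta_G^2 .$$

**Proof.** See section B.2.

**Proof of theorem 1.** For part b, take $X$ gaussian with variance $\sigma^2<(d/\tau)^2-h^2$, rescale, and apply the sign computation of section 3.

For part a, any kernel variance beyond $(d/\tau)^2$ can be absorbed into $X$, which remains symmetric and log-concave. After rescaling, we may assume $h=1$ and $a=a_0$. It suffices to consider $x>0$.

*Splits with $x\le2a$.* Write $\nu(4-\nu)/3=\nu(1+(1-\nu)/3)$. Lemmas 3 and 4 give

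$$\Delta^2\ge r\left(1+\frac{u-u_0}{3(1/2-u_0)}\right)(2w_0+0.3r)\ge2\big(w_0+0.57(u-u_0)\big)r+0.3r^2. \tag{4.1}$$

By equation 3.1, condition 2.3 holds, and $r<0.15$ by equation 3.2. Lemma 1 yields $H_h(x)<D(u)=H_h(0)$.

Dividing equation 4.1 by $x^2$ and letting $x\to0$ gives $g(a)^2\ge-g'(a)(w_0+0.57(u-u_0))$. Since $u>u_0$, equations 2.2 and 3.1 imply $H_h''(0)<0$.

*Splits with $x>2a$.* Put $\alpha_1=S(3a)$. At the split $2a$, the errors are $(\alpha_1,1-u)$, and the corresponding coordinates $r_1,\Delta_1$ satisfy

$$\Delta_1+r_1=1-2u,\qquad \Delta_1-r_1=u-\alpha_1. \tag{4.2}$$

For $x>2a$, let $z=1-\beta(x)=S(x-a)<u$. The ratio $S(y+2a)/S(y)$ is nonincreasing, so $\alpha(x)\le z\alpha_1/u$. Therefore

$$H_h(x)\le E_\rho(z):=\mathcal H(\rho z,1-z)\qquad\text{whenever }\alpha_1/u\le\rho\le1. \tag{4.3}$$

Lemma 2 covers $u\ge0.424$. Two cases remain.

*Case 1: $u\le0.265$.* We first show that $u-\alpha_1\ge0.223$. If $r_1\le0.1235$, this follows from equation 4.2. Otherwise $\nu>3/4$, and lemma 4 gives

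$$\Delta_1-r_1\ge\Delta_G(2a)\sqrt{\nu(4-\nu)/3}-\nu\,r_G(2a).$$

The right side is concave in $\nu$ and exceeds $0.2236$ at $\nu=3/4$ and $\nu=1$. This proves the claim.

Bounding $1-0.223/u$ by its tangent at $u_0$, we may take $\rho=0.0753+3.835(u-u_0)$ in equation 4.3. Let $h_2$ be the binary entropy and $\eta=\log(41/40)$. We have $h_2((1-z)/2)\le\log2-z^2/2$ and, by Gibbs' inequality, $h_2(y)\le y\log40+\eta$. Maximizing the resulting quadratic in $z$ gives

$$E_\rho(z)=h_2\Big(\frac{1-z}2\Big)+\frac{1+z}2\,h_2\Big(\frac{\rho z}{1+z}\Big)\le\log2+\frac\eta2+\frac{(\rho\log40+\eta)^2}8 .$$

This bound is convex in $u$, while $D$ is concave, so we need only compare them at the endpoints. At $u_0$, the bound is below $0.717$ and $D>0.719$. At $0.265$, it is below $0.757$ and $D>0.761$. Hence $H_h(x)<D(u)$.

*Case 2: $0.265\le u\le0.424$.* Put $\alpha_2=\max(\alpha_1,u-0.223)$ and $\rho=\alpha_2/u$. We claim that

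$$E_\rho(u)=\mathcal H(\alpha_2,1-u)<D(u).$$

For $\alpha_2=\alpha_1$, this is the case $x=2a$. Otherwise, the point $(\alpha_2,1-u)$ has $r=0.3885-u\le0.1235$ and $\Delta=r+0.223>0$. If $r>0$, equation 3.1 gives

$$\Delta^2-2w(u)r-0.3r^2\ge0.7r^2-0.482r+0.0497>0 .$$

Lemma 1 thus proves the claim for either sign of $r$.

Since $E_\rho$ is concave, it remains to show $E_\rho'(u)\ge0$. We have $2uE_\rho'(u)=K(\alpha_2)$, where

$$K(\alpha)=-\alpha\log\alpha-(u-\alpha)\log(1+u-\alpha)+u\log(1-u).$$

The function $K$ is concave on $[u-0.223,u]$, and $K(u)=u\log((1-u)/u)>0$. Its value at $u-0.223$ is a concave function of $u$, which exceeds $0.006$ at $u=0.265$ and $0.04$ at $u=0.424$. Thus $K(\alpha_2)>0$, and $H_h(x)\le E_\rho(z)\le E_\rho(u)<D(u)$. ∎

### 4.2 Two Examples

The first example shows that log-concavity cannot be weakened to unimodality. The second shows that without smoothing, a log-concave density need not have a single turning value.

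#### 4.2.1 The Unimodal Case

**Theorem 2.** *For all $d,h>0$, there is a mixture $f$ of two centered gaussian densities such that 0 is a strict local minimum of $H_h$.*

**Proof.** Mix $N(0,1)$ and $N(0,\sigma^2)$ with weights $\varepsilon$ and $1-\varepsilon$. Let $g_1$ be the density of $N(0,1+h^2)$. As $\sigma\to\infty$, the right side of equation 2.2 tends to

$$\varepsilon\big(-g_1'(a)\,w(u_\varepsilon)-\varepsilon g_1(a)^2\big),$$

where $u_\varepsilon\to1/2$ as $\varepsilon\to0$. This is positive for small $\varepsilon$. ∎

#### 4.2.2 The Unsmoothed Case

For $h=0$, $u$ is the Bayes error. It runs through $(0,1/2)$ as the distance between overlapping classes varies.

**Theorem 3.** *For every open set $U\subset(0,1/8)$, there is a continuous symmetric log-concave density such that $H_0''(0)>0$ when $u\in U$, and $H_0''(0)<0$ when $u\in(0,1/2)\setminus\overline U$.*

**Proof.** We specify $f$ through $I=f\circ F^{-1}$, where $F$ is its distribution function. Since $(\log f)'=I'\circ F$, the density is log-concave when $I$ is concave (see Bobkov, 1996). In terms of $\gamma(u)=uI'(u)/I(u)$, concavity reads $u\gamma'\le\gamma(1-\gamma)$, and equation 2.2 has the sign of $\gamma\ell-1$.

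Choose a smooth $\chi$ that is positive on $U$ and negative outside $\overline U$, with $|\chi|,|\chi'|\le0.01$. On $(0,1/6]$, where $\ell\ge\log10$, the function $\gamma_1=(1+\chi)/\ell$ satisfies

$$\frac{u\gamma_1'}{\gamma_1}+\gamma_1=\frac{u\chi'}{1+\chi}+\frac{(1-u)^{-1}+1+\chi}{\ell}<0.97 .$$

Let $\theta$ be a smooth nonincreasing function equal to 1 on $(0,1/8]$ and to 0 on $[1/6,1/2]$. Then $\gamma=\theta\gamma_1$ satisfies the concavity condition, and $\gamma\ell-1$ has the required signs.

Define $I(u)=\exp(-\int_u^{1/2}\gamma(v)\,dv/v)$, extend it symmetrically about $1/2$, and set $F^{-1}(u)=\int_{1/2}^u dv/I(v)$. The resulting density is continuous because $I(0^+)=0$. ∎

If $U$ is a union of infinitely many separated intervals, the Stoller split alternates infinitely often between minimum and maximum. If $U$ is empty, it is a local maximum however slight the overlap. Thus the Hölder condition that Silva et al. (2006) use for distant classes cannot be replaced by continuity and log-concavity.

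## 5 Maximum Entropy Splits in Practice

### 5.1 The Variance Rule

Equation 1.1 counts the class variance as if it were gaussian smoothing. The next result gives the exact cost of doing so. Put

$$\lambda_0=\log\frac{e+2}4,\qquad c^*=\frac{\tau}{\sqrt2\,\lambda_0}=6.0166\ldots$$

**Theorem 4.** *Let $s^2=\operatorname{Var}X<(cd/\tau)^2$, and define $h$ by equation 1.1. If $c\ge c^*$ and $X$ is symmetric and log-concave, then 0 is the unique maximizer of $H_h$. If $0<c<c^*$, there is a Laplace variable $X$ satisfying the variance condition for which 0 is a strict local minimum.*

**Proof.** Let $c\ge c^*$, so that $EY^2=(cd/\tau)^2\ge2a^2/\lambda_0^2$. By lemma 2, it suffices to exclude $u<2/(e+2)$. In that case $P(|Y|>b)=e^{-\lambda_0}$ for some $b<a$. Rescale so that $b=1$. The tangent to the concave function $\log P(|Y|>y)$ at 1 gives

$$P(|Y|>y)\le\min\{1,e^{-\lambda_0-\lambda(y-1)}\}\quad\text{for some }\lambda\ge\lambda_0 .$$

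Integrate against $2y\,dy$. If $\lambda\le2$, we get $EY^2\le2e^{\lambda-\lambda_0}/\lambda^2\le2/\lambda_0^2$. If $\lambda>2$, we get $EY^2\le5/2<2/\lambda_0^2$. Both contradict $a>1$.

Now let $c<c^*$. For an unsmoothed Laplace variable with $s=cd/\tau$,

$$u=\tfrac12e^{-\tau/(\sqrt2c)}<\frac2{e+2},\qquad uH_0''(0)=g(a)^2(\ell(u)-1)>0 .$$

Decrease $s$ slightly, so that $h$ becomes small and positive. The Laplace density is smooth near $a$, so the strict inequality persists. ∎

### 5.2 An Empirical Procedure

Theorem 1 suggests dropping $s^2$ from equation 1.1. Given $n$ independent observations from each class, with means $\bar x_{\pm1}$, fix $c\ge1$ and set

$$\hat h=c\,|\bar x_1-\bar x_{-1}|/\tau .$$

Let $\hat H$ be the error entropy computed from the two kernel estimates with bandwidth $\hat h$ and priors $1/2$.

**Corollary 1.** *Suppose that $f$ is symmetric and log-concave and that the Bayes error is positive. With probability tending to one, $\hat H$ has a global maximizer. Any such maximizer is $O_P(n^{-1/2})$, and its probability of error exceeds the Bayes error by $O_P(n^{-1})$.*

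**Proof.** We have $\hat h\to h=cd/\tau$ almost surely. The empirical distribution functions have uniform error $O_P(n^{-1/2})$, and $\Phi,\varphi,\varphi'$ have bounded variation. Hence the estimates of $\alpha$, $\beta$, and their first two derivatives are uniformly within $O_P(n^{-1/2})$ of the population values at bandwidth $\hat h$.

In particular, $\hat H\to H_h$ uniformly in probability. Since $H_h(\pm\infty)=\log2<D(u_0)<H_h(0)$, theorem 1 shows that maximizers exist with probability tending to one and converge to 0.

By the same theorem, $\hat H''$ is below a negative constant near 0, with probability tending to one. Also $\hat H'(0)=O_P(n^{-1/2})$, because $H_{\hat h}'(0)=0$ by symmetry. This gives the first rate. The second follows because $f$ is Lipschitz near $a$, so the probability of error has derivative $(f(a-x)-f(a+x))/2=O(|x|)$. ∎

Unsmoothed threshold estimators typically converge at rate $n^{-1/3}$ (see Merkl & Mohammadi, 2007). The faster rate here relies on symmetry, which prevents a large bandwidth from introducing bias.

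## 6 Discussion and Conclusions

The number $1.405231\ldots$ was originally obtained from a second derivative for gaussian classes. We have shown that it is also the exact constant for a global guarantee over all equiprobable translates of a symmetric log-concave density. Gaussian classes force the bound $h\ge d/\tau$, and no other member of the family requires more. If the class variance is subtracted, the Laplace density becomes the worst case, and the required constant rises from 1 to $6.0166\ldots$

Our results identify the global maximizer but do not assert that $H_h$ has no other local maxima. Whether it is always unimodal for $h\ge d/\tau$ in this family remains open, and this matters for line search methods. Unequal priors and skewed classes need a different analysis, since smoothing can then move the optimal split.

## Appendix A: Additional Results

### A.1 A Crossing Principle

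The following is a form of the criterion of Karlin and Novikoff (1963).

**Lemma 5.** *Suppose the density of $V$ minus that of $V'$ is nonnegative on a bounded interval and nonpositive elsewhere. If $EV=EV'$, then $E\psi(V)\le E\psi(V')$ for convex $\psi$. If $EV\le EV'$, the same holds for increasing convex $\psi$.*

**Proof.** Subtract from $\psi$ the affine function that agrees with it at the ends of the interval. The remainder and the difference of densities have opposite signs. The affine part contributes zero in the first case and a nonpositive amount in the second. ∎

The sign pattern is preserved under strictly monotone changes of variable.

### A.2 A Moment Inequality

**Lemma 6.** *Let $X$ be symmetric and log-concave, and let $\kappa>0$. Put*

$$\mu=Ee^{-\kappa X^2},\qquad \nu=E\big[(1-2\kappa X^2)e^{-\kappa X^2}\big].$$

*Then $\nu(4-\nu)\le3\mu^2$.*

**Proof.** Rescale so that $\kappa=1/2$, and choose a Laplace variable, with rate $\lambda$, that has the same $\mu$. On $(0,\infty)$, the ratio of $f$ to its density is log-concave. Apply lemma 5 to $V=e^{-X^2/2}$ and $\psi(V)=V+2V\log V$. It shows that passing to the Laplace variable cannot decrease $\nu$. Since $\nu\le1$ always, it suffices to treat that variable.

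Let $J_n=\int_0^\infty y^ne^{-\lambda y-y^2/2}dy$. Integration by parts gives $\mu=\lambda J_0$, $\nu=\lambda^2J_1$, $J_1=1-\lambda J_0$, and $J_{n+1}=nJ_{n-1}-\lambda J_n$ for $n\ge1$. Therefore

$$\frac{3\mu^2-4\nu+\nu^2}{\lambda^2}=3J_2^2-2J_1J_3=J_2J_4-J_3^2\ge0$$

by the Cauchy–Schwarz inequality. ∎

## Appendix B: Proofs of Lemmas 1 and 4

### B.1 Proof of Lemma 1

If $r\le0$, use equation 2.1 and the fact that $D$ increases on $(0,1/2]$. Assume from now on that $r>0$.

We first show that

$$\rho^2\le\pi(k(\rho)),\qquad\text{where }\pi(k)=2k-\tfrac23k^2-\tfrac4{45}k^3. \tag{B.1}$$

With $\rho=\tanh y$, we have $k\le y^2/2$ and $d(\rho^2)/dk=2\rho/y$. Thus

$$\frac{d^2(\rho^2)}{dk^2}=\frac{2y-\sinh2y}{y^3}\le-\frac43-\frac4{15}y^2\le\pi''(k).$$

The values and first derivatives agree at $k=0$, which proves equation B.1.

Suppose that $\mathcal H(\alpha,\beta)\ge D(u)$, and let $j$ be the mean of $\ell$ on $[u,L]$. Then $0<j<1.84$ and $r/L<0.4$. Equation 2.1 gives $k(\Delta/L)\le rj/L<1$. Since $\pi$ increases on $[0,1]$ and $L\le1/2$,

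$$\Delta^2\le L^2\pi(rj/L)\le2ujr+r^2\left(2j-\tfrac23j^2-\tfrac8{45}rj^3\right). \tag{B.2}$$

Both $\ell''(v)=v^{-2}-(1-v)^{-2}$ and $v\ell''(v)$ are decreasing. Taylor's formula and $u\ge u_0$ give

$$2uj\le2w(u)-\frac r{1-u}+\frac{u\ell''(u)}3r^2\le2w(u)-1.317r+1.243r^2 .$$

Writing $j=3/2+\varepsilon$ and using $j^3\ge27/8+27\varepsilon/4$, the parenthesis in equation B.2 is at most

$$1.5-0.6r-\tfrac23\varepsilon^2-1.2r\varepsilon\le1.5-0.6r+0.54r^2 .$$

Hence $\Delta^2\le2w(u)r+r^2(0.183+0.643r+0.54r^2)$. For $r\le0.15$, the last factor is below $0.292$, contradicting condition 2.3. ∎

### B.2 Proof of Lemma 4

Take $\kappa=e^{-a^2}/2\approx0.30519$, and define $\mu,\nu$ as in lemma 6. We prove the bounds on $u$ and $r$, together with $\Delta\ge\mu\Delta_G$. Lemma 6 then completes the proof.

*The bound on $u$.* Let

$$G(s)=P(|s+Z|<a)=e^{-s^2/2}\int_{-a}^a\varphi(t)\cosh(st)\,dt .$$

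Then $(1/2-u)/(1/2-u_0)=EG(X)/G(0)\in(0,1)$. This ratio is at least $\nu$, because

$$G(s)/G(0)\ge e^{-s^2/2}\ge e^{-3\kappa s^2}\ge(1-2\kappa s^2)e^{-\kappa s^2}.$$

*The bound on $\Delta$.* Let $M(t)=1_{\{|t-a|<x\}}+1_{\{|t+a|<x\}}$, so that $\Delta=EM(Y)/4$. Let $B$ have density proportional to $\varphi M$, and put $p(t)=\varphi(t-a)+\varphi(t+a)$. Then $\Delta/\Delta_G=Em(X)$, where

$$m(s)=e^{-s^2/2}E\cosh(sB)=\frac{\int_{-x}^xp(s+t)\,dt}{\int_{-x}^xp(t)\,dt}.$$

Since $2a^2<1$,

$$p''(t)/p(t)=t^2-1+a^2-2at\tanh at\ge a^2-1 .$$

Hence $EB^2=1+m''(0)\ge a^2$. Jensen's inequality, applied to $B^2$, gives $m(s)\ge m_0(s):=e^{-s^2/2}\cosh as$.

The function $(\log\cosh as)/s^2$ decreases on $(0,\infty)$. So $m_0(s)-e^{-\kappa s^2}$ changes sign there at most once, from positive to negative. Its integral is zero by the choice of $\kappa$. As $f$ is nonincreasing on $(0,\infty)$, it follows that $Em_0(X)\ge\mu$.

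*The bound on $r$.* Define the odd function

$$T_x(t)=(x-|t-a|)_+-(x-|t+a|)_+,$$

which is nonnegative for $t>0$. Then

$$r=\tfrac12E\left[G(X)-\tfrac12G(X-x)-\tfrac12G(X+x)\right]=\tfrac14ET_x'(Y). \tag{B.3}$$

A symmetric unimodal density is a mixture of centered uniform densities, and both $r$ and $\nu$ are linear in the density. We may therefore take $X$ uniform on $[-s,s]$. In that case $\nu=e^{-\kappa s^2}>0$, and equation B.3 becomes

$$\frac r{r_G}=e^{-s^2/2}\,E\frac{\sinh(sA_x)}{sA_x}>0, \tag{B.4}$$

where $A_x$ has density $t\varphi(t)T_x(t)/(2r_G(x))$ on $(0,\infty)$.

Put $v=1-2\kappa\approx0.38962$, and let $A$ have the Maxwell density $2t^2v^{-3/2}\varphi(t/\sqrt v)$ on $(0,\infty)$. Then $EA^2=3v$ and $E[\sinh(sA)/(sA)]=e^{vs^2/2}$. Since $\sinh(st)/(st)$ is an increasing convex function of $t^2$, it suffices to show that

$$E\psi(A_x^2)\le E\psi(A_{2a}^2)\le E\psi(A^2) \tag{B.5}$$

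for increasing convex $\psi$. We check the hypotheses of lemma 5.

For the means, put $q(t)=-G'(t)=\varphi(t-a)-\varphi(t+a)$. Comparing the coefficients of $s^2$ in equations B.3 and B.4 gives

$$EA_x^2=3+\frac{\int_0^xq''}{\int_0^xq},\qquad \frac{q''(t)}{q(t)}=t^2-1+a^2-2at\coth at .$$

The last expression increases with $t$, because $(y\coth y)'\le2y/3$. Consequently,

$$EA_x^2\le EA_{2a}^2=3-\frac{3a(\varphi(a)-\varphi(3a))}{2r_G(2a)}<1.08<3v .$$

For the first crossing condition, note that $T_{2a}(t)=\min(2t,3a-t)$ on $(0,3a)$. The continuous ratio $T_x/T_{2a}$ is nonincreasing on $(a,3a)$. On $(0,a)$, it is nondecreasing if $x\le a$ and nonincreasing if $x\ge a$. Its superlevel sets are thus intervals, as required.

For the second, put $\delta=1/v-1\approx1.56662$. The ratio of the densities of $A_{2a}$ and $A$ vanishes beyond $3a$, and on $(0,3a)$ it equals

$$R(t)=\frac{v^{3/2}}{4r_G(2a)}\min\Big(2,\frac{3a}t-1\Big)e^{\delta t^2/2}.$$

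It increases on $(0,a)$. On $(a,3a)$, its derivative has the sign of the cubic $\delta t^2(3a-t)-3a$, whose positive roots are $t_1\approx1.259$ and $t_2\approx1.542$. So $R$ decreases on $(a,t_1)$, and its maximum on $[t_1,3a]$ is $R(t_2)\approx0.977<1$. The set $\{R\ge1\}$ is therefore an interval. This proves equation B.5 and hence $r\le\nu r_G$. ∎

## References

Bobkov, S. G. (1996). Extremal properties of half-spaces for log-concave distributions. *Annals of Probability, 24*, 35–48.

Erdogmus, D., & Principe, J. C. (2002). An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems. *IEEE Transactions on Signal Processing, 50*, 1780–1786.

Eskenazis, A., Nayar, P., & Tkocz, T. (2018). Sharp comparison of moments and the log-concave moment problem. *Advances in Mathematics, 334*, 389–416.

Hu, T., Fan, J., Wu, Q., & Zhou, D.-X. (2013). Learning theory approach to minimum error entropy criterion. *Journal of Machine Learning Research, 14*, 377–397.

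Karlin, S., & Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics, 13*, 1251–1279.

Marques de Sá, J., Silva, L. M., Santos, J. M., & Alexandre, L. A. (2013). *Minimum error entropy classification.* Berlin: Springer.

Merkl, F., & Mohammadi, L. (2007). Optimal third root asymptotic bounds in the statistical estimation of thresholds. *Annals of Statistics, 35*, 2193–2218.

Saumard, A., & Wellner, J. A. (2014). Log-concavity and strong log-concavity: A review. *Statistics Surveys, 8*, 45–114.

Silva, L. M., Felgueiras, C. S., Alexandre, L. A., & Marques de Sá, J. (2006). Error entropy in classification problems: A univariate data analysis. *Neural Computation, 18*, 2036–2061.

Silva, L. M., Marques de Sá, J., & Alexandre, L. A. (2010). The MEE principle in data classification: A perceptron-based analysis. *Neural Computation, 22*, 2698–2728.
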